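\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{parskip,amsmath,amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}[Theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pf}{\mathcal{P}_f}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\ep}{\hfill$\Box$}

\begin{document}

\title{Finite-dimensional reductions of mean-field control problems:\\ rigidity and sharp bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Continuous time q-learning for mean-field control is implemented by replacing the population distribution with finitely many statistics that evolve autonomously under the greedy policies. This paper studies when such closed statistics exist, allowing them to be nonlinear functionals of the distribution. For nondegenerate drift control in $\R^d$, under an analyticity condition, we prove that (i) at most $d(d+3)/2$ independent statistics can close, and a model that attains this number and interacts through them is linear-quadratic after a change of variables; (ii) under additive control, every closed statistic is a function of the mean and the covariance; and (iii) on the torus, only constants close. When the volatility is also controlled, we show that the largest number of closed moments in a nondegenerate entropy-regularized model is exactly $d(d+1)(d+5)/6$. Examples show that all bounds are attained and that genuinely nonlinear closed statistics exist.
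\end{abstract}

\section{Introduction}

Mean-field control (MFC) describes a social planner who steers a large population of interacting agents. The state of the planner is the distribution of the population, so the dynamic programming equation is posed on a space of probability measures; see Carmona and Delarue (2018). A few models escape this infinite dimensionality. In the linear-quadratic (LQ) framework, treated for instance by Yong (2013), the value function depends only on the mean and the covariance.

The same reduction underlies the implementation of continuous time reinforcement learning for MFC. Building on the exploratory formulation of Wang et al.\ (2020) and the q-learning theory of Jia and Zhou (2023), Wei and Yu (2025) introduced the integrated and the essential q-functions. Their planner runs test policies through a simulator that updates finitely many moments, and the value function and the q-functions are parameterized exactly in terms of these moments. They give two models where this is possible, one of which is not LQ. Frikha et al.\ (2025) and Ren et al.\ (2026) also turn to LQ models for explicit parameterizations. This raises a basic question: for which models, and which statistics, does an exact finite-dimensional simulator exist? One might hope that well-chosen higher moments, Fourier modes or nonlinear features could do for other models what the mean and the covariance do in the LQ case.

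The closest work is Lasry, Lions and Seeger (2022). They give a sufficient algebraic condition for a deterministic mean field game to reduce to generalized moments $\int\varphi\,d\mu$, together with power-type and quadratic examples. Their condition says that the Hamiltonian leaves a finite-dimensional space of functions invariant. Such spaces are studied by Galaktionov and Svirshchevskii (2007), where it is shown that their dimension is at most $2n+1$ for a nonlinear operator of order $n$ in one variable. Kamran, Milson and Olver (2000) describe the operators that preserve a given space, and the same mechanism produces the Riccati equations of affine processes in Duffie et al.\ (2003). In our terms, all of these concern statistics that are linear in the distribution. A nonlinear statistic provides no invariant space of functions, and we know of no earlier necessary condition in that generality.

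Our main result, Theorem \ref{thm:main}, is a rigidity theorem for nonlinear statistics under drift control. Under additive control, every closed statistic is a function of the mean and the covariance. On the torus, every closed statistic is constant, so no exact reduction exists. For a state-dependent control gain, at most $d(d+3)/2$ independent statistics can close. Equality forces the gain to be constant in suitable coordinates, and a model that interacts through these statistics is then LQ (Corollary \ref{cor:LQ}). When the statistic is analytic, the theorem places no restriction on the uncontrolled drift, the volatility or their dependence on the distribution. For a statistic that is merely smooth, it holds when the noise is nondegenerate, the coefficients are analytic and the interaction is in the reward.

The proof is geometric. A closed statistic is a transnormal map on the Wasserstein space: the inner products of the gradients of its components are functions of the statistic itself. In finite dimensions, conditions of this type are known to force constant focal distances; see Cartan (1938), Wang (1987), Terng and Thorbergsson (1995) and, for analytic transnormal maps, Alexandrino (2004). We borrow this idea, including Cartan's device of reading focal distances from the poles of the mean curvature. What is special to the Wasserstein space is that a particle of zero mass can be placed anywhere without changing the distribution. We show that its focal times cannot depend on where it is placed. This is an overdetermined condition on the derivative of the statistic, and all our conclusions for drift control follow from it.

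Our second result, Theorem \ref{thm:bounds}, allows the volatility to be controlled, as in the mean-variance example of Wei and Yu (2025). Here the entropy regularizer makes the Hamiltonian a cumulant generating function. We combine the theorem of Marcinkiewicz (1939) with the positivity of the diffusion matrix to show that at most $d(d+1)(d+5)/6$ moments can close. The bound is attained by the moments of order at most two together with the harmonic cubic moments. In particular, the mean-variance example is already maximal among scalar models.

Section \ref{sec:form} defines closed statistics. Section \ref{sec:drift} proves the rigidity theorem, and Section \ref{sec:vol} treats volatility control. Section \ref{sec:ex} gives the examples, and Section \ref{sec:con} discusses what remains open.

\section{Problem Formulation}\label{sec:form}

\subsection{Exploratory Formulation}

The representative agent has the state $X_t\in\R^d$ with law $\mu_t$, and
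\[
dX_t=b(X_t,\mu_t,a_t)\,dt+\sigma(X_t,\mu_t,a_t)\,dW_t .
\]
The action takes values in a set $\Ac$ of positive Lebesgue measure in a Euclidean space, the running reward is $r(x,\mu,a)$, and $\gamma>0$ is the temperature. The coefficients may also depend on time. All our arguments take place at one fixed time, which we suppress. We write $A=\sigma\sigma^\top$, $A:M={\rm Tr}(AM)$ and
\[
L^{\mu,a}v(x)=b(x,\mu,a)\cdot\nabla v(x)+\tfrac12A(x,\mu,a):\nabla^2v(x),\qquad j_xv=(\nabla v(x),\nabla^2v(x)).
\]
With the soft Hamiltonian
\[
\Hc(x,\mu,p,M)=\gamma\log\int_\Ac\exp\Big\{\frac1\gamma\Big(b(x,\mu,a)\cdot p+\tfrac12A(x,\mu,a):M+r(x,\mu,a)\Big)\Big\}\,da,
\]
the exploratory HJB equation of Wei and Yu (2025), written without discounting, is
\begin{equation}\label{HJB}
\partial_tJ(t,\mu)+\int\Hc\big(x,\mu,\partial_\mu J(t,\mu)(x),\partial_x\partial_\mu J(t,\mu)(x)\big)\,\mu(dx)=0 .
\end{equation}

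\subsection{Closed Statistics}

Let $\Pf$ be the set of finitely supported laws $\mu=\sum_{i=1}^Nw_i\delta_{x^i}$, where the atoms need not be distinct and the weights may vanish. We impose conditions only on this dense set of laws. For a path $\mu_s$ with smoothly varying atoms and weights, and a fixed function $f$, put $\langle f,\dot\mu_s\rangle=\frac d{ds}\int f\,d\mu_s$.

\begin{Definition}
A map $m:\Pf\to\R^k$ is a \emph{smooth statistic} if there are $\R^k$-valued functions $\psi(\mu,x)$ and $\chi(\mu,x,y)=\chi(\mu,y,x)$ such that $m,\psi,\chi$ are $C^\infty$ in the atoms, the weights, $x$ and $y$, and along every such path
\[
\frac d{ds}m(\mu_s)=\langle\psi(\mu_s,\cdot),\dot\mu_s\rangle,\qquad
\frac d{ds}\nabla_x\psi(\mu_s,x)=\langle\nabla_x\chi(\mu_s,x,\cdot),\dot\mu_s\rangle .
\]
It is \emph{analytic} if, for fixed weights, $\psi$ and $\chi$ are jointly real analytic in the atoms, $x$ and $y$.
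\end{Definition}

Thus $\psi$ and $\chi$ are the first two linear functional derivatives of $m$; see Cardaliaguet et al.\ (2019). A \emph{vector of moments} is a statistic $m(\mu)=\int\varphi\,d\mu$, for which $\psi=\varphi$ and $\chi=0$. For $\theta\in\R^k$ we write $\psi_\theta=\theta\cdot\psi$ and $\chi_\theta=\theta\cdot\chi$. To each $\mu\in\Pf$ we attach two finite-dimensional spaces of functions on $\R^d$:
\begin{align*}
E_\mu&={\rm span}\{1,\psi_1(\mu,\cdot),\dots,\psi_k(\mu,\cdot)\},\\
V_\mu&=E_\mu+{\rm span}\{\partial_x^\alpha\chi_l(\mu,x^i,\cdot):\ l\le k,\ i\le N,\ 1\le|\alpha|\le2\}.
\end{align*}
The \emph{rank} $\rho(\mu)=\dim E_\mu-1$ counts the independent components of $m$ at $\mu$.

\begin{Definition}
A smooth statistic is \emph{closed} if there are a nonempty open convex set $\Theta\subset\R^k$, an open set $\Oc\supset m(\Pf)$ and $G\in C^\infty(\Oc\times\Theta)$ such that, for all $\mu\in\Pf$ and $\theta\in\Theta$, the integrand below is finite for every $x\in\R^d$ and
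\begin{equation}\label{closed}
\int\Hc\big(x,\mu,j_x\psi_\theta(\mu,\cdot)\big)\,\mu(dx)=G(m(\mu),\theta).
\end{equation}
\end{Definition}

\begin{Remark}
Under \eqref{closed}, the substitution $J(t,\mu)=U(t,m(\mu))$ turns \eqref{HJB} into the equation $\partial_tU+G(m,\nabla_mU)=0$ on $\R^k$, as long as $\nabla_mU\in\Theta$. Conversely, suppose that \eqref{HJB} has solutions of this form for the terminal rewards $\theta\cdot m$, $\theta\in\Theta$, with $U$ smooth in $(t,m,\theta)$. Evaluating \eqref{HJB} at the terminal time then gives \eqref{closed}.

Condition \eqref{closed} also describes an exact simulator. Let $\pi^\theta\propto\exp\{(L^{\mu,a}\psi_\theta+r)/\gamma\}$ be the Gibbs policy. Differentiation in $\theta$ shows that under $\pi^\theta$ the statistic moves with velocity $\nabla_\theta G(m,\theta)$, and that the aggregated reward, including entropy, is $G-\theta\cdot\nabla_\theta G$.
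\end{Remark}

The next assumption is in force only where it is cited.

\begin{Assumption}\label{as:m}
The coefficients depend on $\mu$ only through $m(\mu)$. For each $x$, the resulting function $\Hc(x,m,p,M)$ is finite and $C^1$ in $(m,p,M)$ near the points $(m(\mu),j_x\psi_\theta(\mu,\cdot))$, $\mu\in\Pf$, $\theta\in\Theta$.
\end{Assumption}

\begin{Lemma}[Test particle identity]\label{lem:test}
Fix $\theta\in\R^k$. Let $h(x,m,p,M)$ be $C^1$ in $(m,p,M)$ near the points where it is evaluated, let $\Gamma\in C^1(\Oc)$, and suppose that
\[
\int h\big(x,m(\mu),j_x\psi_\theta(\mu,\cdot)\big)\,\mu(dx)=\Gamma(m(\mu))\qquad\text{for all }\mu\in\Pf .
\]
Then, for $\mu\in\Pf$ and $u=\psi_\theta(\mu,\cdot)$, there is a constant $c$ such that for all $y\in\R^d$
\begin{equation}\label{test}
h(y,m(\mu),j_yu)+\int\big(h_p\cdot\nabla_x+h_M:\nabla_x^2\big)\chi_\theta(\mu,x,y)\,\mu(dx)
=\Big(\nabla\Gamma(m(\mu))-\int h_m\,d\mu\Big)\cdot\psi(\mu,y)+c,
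\end{equation}
where $h_m,h_p,h_M$ are evaluated at $(x,m(\mu),j_xu)$. In particular, the function $y\mapsto h(y,m(\mu),j_yu)$ belongs to $V_\mu$.
\end{Lemma}
\textbf{Proof.} Apply the hypothesis to $(1-s)\mu+s\delta_y$ and differentiate at $s=0$. The variation of the integrating measure gives the first term of \eqref{test}, and the variation of $j_x\psi_\theta$ gives the second. The variation of $m$ on both sides gives the term in $\psi(\mu,y)$. All other terms are independent of $y$. \ep

The space $V_\mu$ does not depend on $h$, and we shall apply the lemma to infinitely many $h$ at once.

\section{Rigidity under Drift Control}\label{sec:drift}

Throughout this section, $m$ is a closed statistic and the following assumption holds.

\begin{Assumption}\label{as:drift}
\begin{itemize}
\item[(i)] We have $0\in\Theta$, and
\[
\sigma=\sigma(x,\mu),\qquad b=b_0(x,\mu)+b_1(x,a),\qquad r=r_0(x,\mu)+r_1(x,a).
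\]
For each $x$, the function $H(x,p)=\gamma\log\int_\Ac e^{(b_1\cdot p+r_1)/\gamma}da$ is finite for $p$ near $0$.
\item[(ii)] The \emph{gain} $g(x)=\nabla_p^2H(x,0)$ is real analytic and positive definite, and $|g(x)|\le C(1+|x|^2)$.
\item[(iii)] At least one of the following holds.
\begin{itemize}
\item[(A)] The statistic $m$ is analytic.
\item[(B)] The functions $A$ and $\bar b=b_0+\nabla_pH(\cdot,0)$ are independent of $\mu$ and real analytic, and $A$ is positive definite.
\end{itemize}
\end{itemize}
\end{Assumption}

The matrix $\gamma g(x)$ is the covariance of the drift under $\pi^0$. It is constant when $b_1$ and $r_1$ do not depend on $x$, a case that we call \emph{additive control}. The standard example is $b_1=a$ and $r_1=-|a|^2/2$.

Put $\kappa(x,p)=\frac12p\cdot g(x)p$. The terms of order one and two in the expansion of \eqref{closed} at $\theta=0$ give, for all $\mu\in\Pf$ and $\theta\in\R^k$,
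\begin{align}
\int\big(\tfrac12A:\nabla^2\psi_\theta+\bar b\cdot\nabla\psi_\theta\big)\,d\mu&=G_1(m(\mu),\theta),\label{G1}\\
\int\kappa(x,\nabla\psi_\theta(\mu,x))\,\mu(dx)&=G_2(m(\mu),\theta),\label{G2}
\end{align}
where $G_1=\theta\cdot\nabla_\theta G(m,0)$ and $G_2=\frac12\theta\cdot\nabla_\theta^2G(m,0)\theta$ are smooth on $\Oc\times\R^k$.

\subsection{Focal Times}

Let $z=(x,p,M)$ with $M$ symmetric. Denote by $(x_s,p_s)$ the solution of
\begin{equation}\label{geo}
\dot x_s=\kappa_p(x_s,p_s),\qquad\dot p_s=-\kappa_x(x_s,p_s),\qquad(x_0,p_0)=(x,p).
\end{equation}
This is the geodesic flow of the Riemannian metric $g^{-1}$. Since $\kappa$ is conserved, Assumption \ref{as:drift}(ii) gives $|\dot x_s|\le C'(1+|x_s|)$. Hence the solution exists and is analytic for all $s\in\R$. Let $(Y_s,P_s)$ solve the linearized system
\[
\dot Y_s=\kappa_{px}Y_s+gP_s,\qquad\dot P_s=-\kappa_{xx}Y_s-\kappa_{xp}P_s,\qquad(Y_0,P_0)=(I,M).
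\]
The linearized flow is invertible and symplectic. Therefore $\ker Y_s\cap\ker P_s=\{0\}$, and $Y_s^\top P_s$ is symmetric.

We call $\tau\in\R$ a \emph{focal time} of $z$ if $Y_\tau$ is singular, and its \emph{multiplicity} is $\dim\ker Y_\tau$. Replacing $(p,M)$ by $(\lambda p,\lambda M)$, $\lambda>0$, divides the focal times by $\lambda$. Moreover,
\begin{equation}\label{crit}
Y_s=I+s\,g(x)M\qquad\text{if $p=0$ or if $g$ is constant.}
\end{equation}
The focal times of a function $u$ at a point $y$ are those of $(y,j_yu)$. In this case we write $x_s(y)$ and $p_s(y)$, and we have $Y_s(y)=D_yx_s(y)$ and $P_s(y)=D_yp_s(y)$. These focal times do not depend on the choice of coordinates.

The next lemma is a standard fact of Morse theory; see Robbin and Salamon (1993). We include the short proof.

\begin{Lemma}\label{lem:stable}
Let $\tau$ be a focal time of $z$ with multiplicity $n$. For every small $\delta>0$, all $z'$ close enough to $z$ have a focal time in $(\tau-\delta,\tau+\delta)$. If $z'$ has only one there, its multiplicity is $n$.
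\end{Lemma}
\textbf{Proof.} As $Y_\tau^\top P_\tau$ is symmetric, $|(P_\tau+iY_\tau)\eta|^2=|P_\tau\eta|^2+|Y_\tau\eta|^2$ for $\eta\in\mathbb C^d$. Hence the polynomial $c\mapsto\det(P_\tau+cY_\tau)$ is nonzero. Choose a real $c$ such that $Q_s=P_s+cY_s$ is invertible near $\tau$. The matrix $N_s=Y_sQ_s^{-1}$ is symmetric. If $Y_\tau\eta=0$ and $v=Q_\tau\eta=P_\tau\eta\ne0$, then
\[
v\cdot\dot N_\tau v=v\cdot(\dot Y_\tau\eta-N_\tau\dot Q_\tau\eta)=v\cdot gv>0 .
\]
Thus $\dot N_\tau$ is positive definite on $\ker N_\tau$. It follows that $N_s$ is invertible for $s\ne\tau$ near $\tau$, and that it gains exactly $n$ positive eigenvalues as $s$ crosses $\tau$. The signatures of $N_{\tau\pm\delta}$ are unchanged when $z$ is replaced by a nearby $z'$, so $z'$ has a focal time in between. If it has only one, the same computation at $z'$ shows that its multiplicity is $n$. \ep

\begin{Lemma}\label{lem:flow}
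Let $\mu\in\Pf$, $\theta\in\R^k$ and $u=\psi_\theta(\mu,\cdot)$, and let $\mu_s$ be the image of $\mu$ under $y\mapsto x_s(y)$. For small $|s|$ there is a path $\theta_s$ starting at $\theta$ such that $m_s=m(\mu_s)$ and $\theta_s$ solve
\begin{equation}\label{red}
\dot m_s=\nabla_\theta G_2(m_s,\theta_s),\qquad\dot\theta_s=-\nabla_mG_2(m_s,\theta_s).
\end{equation}
For $y$ in any bounded set and $|s|$ small enough,
\begin{equation}\label{graph}
\nabla\psi_{\theta_s}(\mu_s,x_s(y))=p_s(y).
\end{equation}
\end{Lemma}
\textbf{Proof.} Write $\mu=\sum_iw_i\delta_{x^i}$. Starting from $(x^1,\dots,x^N,\theta)$, solve for small $|s|$ the system
\[
\dot x^i_s=g(x^i_s)\nabla\psi_{\theta_s}(\nu_s,x^i_s),\qquad\dot\theta_s=-\nabla_mG_2(m(\nu_s),\theta_s),\qquad\nu_s=\sum_iw_i\delta_{x^i_s}.
\]
Put $u_s=\psi_{\theta_s}(\nu_s,\cdot)$. By the symmetry of $\chi$, and then by \eqref{test} applied to \eqref{G2},
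\begin{align*}
\partial_s\nabla u_s(y)&=\nabla_y\Big[-\nabla_mG_2\cdot\psi(\nu_s,y)+\int g(x)\nabla u_s(x)\cdot\nabla_x\chi_{\theta_s}(\nu_s,x,y)\,\nu_s(dx)\Big]\\
&=-\nabla_y\big[\kappa(y,\nabla u_s(y))\big].
\end{align*}
Consequently, along every solution of $\dot x=g(x)\nabla u_s(x)$, the pair $(x,\nabla u_s(x))$ solves \eqref{geo}. Applied to the atoms, this gives $\nu_s=\mu_s$. Applied to an arbitrary starting point, it gives \eqref{graph}. Finally, $\dot m_s=\int\nabla\psi\cdot g\nabla u_s\,d\mu_s$, which equals $\nabla_\theta G_2$ by \eqref{G2}. \ep

\begin{Lemma}[Constancy of focal times]\label{lem:equi}
Let $\mu\in\Pf$ and $u\in E_\mu$. The focal times of $u$ at $y$, and their multiplicities, do not depend on $y\in\R^d$.
\end{Lemma}
\textbf{Proof.} We may take $u=\psi_\theta(\mu,\cdot)$. It suffices to find a locally finite set $\mathcal T\subset\R$ that contains the focal times of $u$ at all points. Indeed, Lemma \ref{lem:stable} then shows that $y\mapsto\dim\ker Y_\tau(y)$ is locally constant for each $\tau$.

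\emph{Case (A).} Let $\mathbb F$ be the field of quotients of real analytic functions of $s\in\R$. Consider the following linear equations for an unknown $\eta\in\mathbb F^k$:
\begin{equation}\label{system}
\sum_{l=1}^k\eta_l(s)\,\nabla\psi_l(\mu_s,x_s(y))=p_s(y),\qquad y\in\R^d .
\end{equation}
Their coefficients are analytic on $\R$. By \eqref{graph}, any finite subsystem is solvable in $\R^k$ for each $s$ in some interval. Its matrix and its augmented matrix have the same rank at each point of that interval. The rank of an analytic matrix over $\mathbb F$ equals its pointwise rank outside a discrete set, so the subsystem is solvable in $\mathbb F^k$.

Choose a finite subsystem whose affine space of solutions has the least dimension. Adding further equations cannot shrink this space, so any of its elements $\eta$ solves all of \eqref{system}. Let $\mathcal T$ be the zero set of a common denominator of $\eta$. For $s\notin\mathcal T$, differentiation of \eqref{system} in $y$ gives
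\[
\nabla^2\psi_{\eta(s)}(\mu_s,x_s(y))\,Y_s(y)=P_s(y).
\]
Hence $\ker Y_s(y)\subset\ker P_s(y)$, and $Y_s(y)$ is invertible.

\emph{Case (B).} For $z=(x,p,M)$, put $M_s=P_sY_s^{-1}$ and
\[
\Phi_s(z)=\tfrac12A(x_s):M_s+\bar b(x_s)\cdot p_s .
\]
This function is meromorphic in $s\in\R$. We claim that its poles are exactly the focal times of $z$. At a focal time $\tau$ the symmetric matrix $M_s$ has a pole, since otherwise $P_\tau=M_\tau Y_\tau$ and $\ker Y_\tau\subset\ker P_\tau$. Insert its leading term $R(s-\tau)^{-n}$, $R\ne0$, in the Riccati equation
\[
\dot M_s=-\kappa_{xx}-\kappa_{xp}M_s-M_s\kappa_{px}-M_sgM_s .
\]
As $RgR\ne0$, we get $n=1$ and $R=RgR\ge0$. The residue of $\Phi_s(z)$ at $\tau$ is therefore $\frac12A(x_\tau):R>0$, which proves the claim.

By \eqref{graph} and its derivative in $y$, identity \eqref{G1} at $(\mu_s,\theta_s)$ reads
\[
\int\Phi_s\big(x,j_x\psi_\theta(\mu,\cdot)\big)\,\mu(dx)=G_1(m_s,\theta_s)
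\]
for small $|s|$. Differentiate $n$ times at $s=0$. Since \eqref{red} is autonomous, the right side becomes a smooth function of $(m(\mu),\theta)$, and this holds for every $\mu\in\Pf$. Lemma \ref{lem:test} now shows that $y\mapsto\partial_s^n\Phi_s(y,j_yu)|_{s=0}$ belongs to $V_\mu$ for every $n$.

As $V_\mu$ has finite dimension, there are points $y_1,\dots,y_q$ and functions $c_1,\dots,c_q$ with $f(y)=\sum_ic_i(y)f(y_i)$ for all $f\in V_\mu$. By analytic continuation in $s$,
\[
\Phi_s(y,j_yu)=\sum_{i=1}^qc_i(y)\,\Phi_s(y_i,j_{y_i}u).
\]
Comparing poles, we can take for $\mathcal T$ the set of focal times of $u$ at $y_1,\dots,y_q$. \ep

\subsection{The Rigidity Theorem}

\begin{Theorem}[Rigidity of closed statistics]\label{thm:main}
Let $m$ be a closed statistic and let Assumption \ref{as:drift} hold.
\begin{itemize}
\item[(i)] For every $\mu\in\Pf$, we have $\rho(\mu)\le d(d+3)/2$.
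\item[(ii)] If $g$ is constant, then every $\psi(\mu,\cdot)$ is a polynomial of degree at most two, and $m(\mu)$ is a function of the mean and the covariance of $\mu$.
\item[(iii)] If every $\psi(\mu,\cdot)$ is $\mathbb Z^d$-periodic, as for a problem posed on the torus, then $m$ is constant.
\item[(iv)] If $\rho(\mu)=d(d+3)/2$ for some $\mu$, then there is an analytic diffeomorphism $\Upsilon$ of $\R^d$ such that $g=I$ in the coordinates $\Upsilon(x)$. In particular, $m$ is a function of the mean and the covariance of $\Upsilon(X)$.
\end{itemize}
\end{Theorem}
\textbf{Proof.} (i) We show that, for every $\bar x\in\R^d$,
\begin{equation}\label{inj}
u\in E_\mu\ \text{ and }\ j_{\bar x}u=0\quad\Longrightarrow\quad u\text{ is constant}.
\end{equation}
The bound follows, since $j_{\bar x}$ takes values in a space of dimension $d(d+3)/2$.

By \eqref{crit}, such a $u$ has no focal time at $\bar x$. By Lemma \ref{lem:equi}, it has none anywhere. Suppose that $u$ is not constant. Then the closed set $\{x:j_xu=0\}$ has a boundary point $x^*$. Let $y_\varepsilon$ maximize the operator norm $|\nabla^2u|$ on the closed ball of radius $\varepsilon$ about $x^*$. The maximum $\lambda_\varepsilon$ is positive, and $|\nabla u(y_\varepsilon)|\le\varepsilon\lambda_\varepsilon$. Along a sequence $\varepsilon\to0$, we therefore have
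\[
(y_\varepsilon,\lambda_\varepsilon^{-1}j_{y_\varepsilon}u)\longrightarrow(x^*,0,M),\qquad M\ne0 .
\]
The matrix $g(x^*)M$ has a nonzero real eigenvalue, so the limit has a focal time by \eqref{crit}. By Lemma \ref{lem:stable} and scaling, $u$ has a focal time at some $y_\varepsilon$. This is a contradiction.

(ii) After a linear change of variables, $g=I$. By \eqref{crit} and Lemma \ref{lem:equi}, the eigenvalues of $\nabla^2u(y)$ do not depend on $y$ for any $u\in E_\mu$. Thus $\Delta u$ and $\nabla^2u:\nabla^2u$ are constant, and
\begin{equation}\label{bochner}
0=\tfrac12\Delta(\nabla^2u:\nabla^2u)=\sum_{i,j,l}(\partial_{ijl}u)^2+\nabla^2u:\nabla^2\Delta u=\sum_{i,j,l}(\partial_{ijl}u)^2 .
\end{equation}
So $u$ has degree at most two. If $\mu$ and $\nu$ have the same mean and covariance, the derivative of $m$ along $(1-s)\mu+s\nu$ vanishes, and $m(\mu)=m(\nu)$.

(iii) Let $u\in E_\mu$. By \eqref{crit}, $u$ has no positive focal time at a minimum point, and hence none at a maximum point. At the latter point $\nabla^2u\le0$, so \eqref{crit} forces $\nabla^2u=0$. By \eqref{inj}, $u$ is constant. Hence $m$ has zero derivative along every segment.

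(iv) Fix $\bar x\in\R^d$. By \eqref{inj} and the count of dimensions, $j_{\bar x}$ maps $E_\mu$ onto the space of all pairs $(p,M)$. Choose $u\in E_\mu$ with $j_{\bar x}u=(0,-g(\bar x)^{-1})$. Then $Y_1(\bar x)=0$. Lemma \ref{lem:equi} gives $Y_1\equiv0$, and therefore $x_1(y)=\bar x$ for all $y$.

Let ${\rm Exp}(p)$ be the position at time $1$ of the solution of \eqref{geo} starting from $(\bar x,p)$. By time reversal, $q(y)=-p_1(y)$ satisfies ${\rm Exp}(q(y))=y$. Thus $q$ is a local diffeomorphism and has open range. Its range is also closed, since it equals $\{p:q({\rm Exp}(p))=p\}$. Hence ${\rm Exp}$ is an analytic diffeomorphism of $\R^d$. We work in the resulting normal coordinates, normalized so that $\bar x=0$ and $g(0)=I$. By the Gauss lemma $g(y)y=y$, and so
\[
x_s(y)=(1-s)y,\qquad p_s(y)=-y .
\]

Now let $w\in E_\mu$, and mark by a superscript $\varepsilon$ the objects attached to $u+\varepsilon w$. The linearized system has the solution $\partial_\varepsilon(x^\varepsilon_s,p^\varepsilon_s)|_{\varepsilon=0}$, which starts from $(0,\nabla w(y))$. It also has the solution $((1-s)\eta,-\eta)$ for each $\eta\in\R^d$. Their symplectic product is the same at $s=0$ and $s=1$, which gives
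\[
\partial_\varepsilon x_1^\varepsilon(y)|_{\varepsilon=0}=\nabla w(y).
\]
Differentiate in $y$ and use $Y^0_s=(1-s)I$ and $P^0_s=-I$. As $\varepsilon\to0$, locally uniformly in $\lambda\in\R$, we get
\[
\varepsilon^{-1}\,Y^\varepsilon_{1+\varepsilon\lambda}(y)\,P^\varepsilon_{1+\varepsilon\lambda}(y)^{-1}\longrightarrow\lambda I-\nabla^2w(y).
\]
The matrices on the left are symmetric, and the limit changes signature at each eigenvalue $\lambda^*$ of $\nabla^2w(y)$. Hence $u+\varepsilon w$ has focal times $1+\varepsilon\lambda_\varepsilon$ at $y$, with $\lambda_\varepsilon\to\lambda^*$. By Lemma \ref{lem:equi}, they are also focal times at any other point $y'$. Passing to the limit at $y'$ shows that $\lambda^*$ is an eigenvalue of $\nabla^2w(y')$.

The ordered eigenvalues of $\nabla^2w$ are thus continuous functions with finitely many values, so they are constant. By \eqref{bochner}, $w$ has degree at most two. Counting dimensions, $E_\mu$ consists of all polynomials of degree at most two in the normal coordinates at $\bar x$.

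Since $\bar x$ was arbitrary, every element of $E_\mu$ has degree at most two along every geodesic. Fix one normal coordinate system $\Upsilon$. Both $\Upsilon_i$ and $\Upsilon_i^2$ belong to $E_\mu$, so $\Upsilon_i$ is affine along every geodesic. The Christoffel symbols therefore vanish in these coordinates, and $g\equiv I$. The proof of (ii), applied in these coordinates, gives the last assertion. \ep

\begin{Corollary}[Characterization of LQ models]\label{cor:LQ}
Suppose also that Assumption \ref{as:m} holds and that $\rho(\mu)=d(d+3)/2$. Then, in the coordinates $y=\Upsilon(x)$, the soft Hamiltonian at $\mu$ is
\[
\Hc(y,\mu,p,M)=\tfrac12|p|^2+\beta(y)\cdot p+\tfrac12\Sigma(y):M+f(y),
\]
where $\beta$ is affine and $\Sigma$ and $f$ are polynomials of degree at most two.
\end{Corollary}
\textbf{Proof.} By It\^o's formula, the change of variables preserves the structure in Assumption \ref{as:drift}(i). We work in the new coordinates, where $E=E_\mu$ is the space of polynomials of degree at most two. All components of $\psi(\nu,\cdot)$ lie in $E$ for every $\nu$. Differentiating in $\nu$, we find that those of $\chi(\mu,\cdot,y)-\chi(\mu,\cdot,0)$ lie in $E$ for every $y$. The symmetry of $\chi$ then gives $V_\mu=E$.

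By Lemma \ref{lem:test}, the function $y\mapsto\Hc(y,\mu,\varepsilon j_yv)$ lies in $E$ for $v\in E$ and small $\varepsilon$, and so do its Taylor coefficients in $\varepsilon$. The coefficient of order zero is $f$.

Let $H_n(y,p)$ be the Taylor term of $H$ of degree $n\ge3$ in $p$, and let $\ell(y)=\eta\cdot y$ with $\eta\ne0$. Taking $v=\ell$ and $v=\ell^2/2$, we see that $H_n(\cdot,\eta)$ and $\ell^nH_n(\cdot,\eta)$ both have degree at most two. Hence $H_n=0$. The drift is therefore Gaussian under $\pi^0$, and $H$ is quadratic in $p$ with Hessian $I$.

Finally, the coefficient of order one is an operator $\bar L=\beta\cdot\nabla+\frac12\Sigma:\nabla^2$ that preserves $E$. The polynomial $\eta\cdot\Sigma\eta=\bar L(\ell^2)-2\ell\bar L\ell$ is nonnegative on $\R^d$ and has degree at most three. Its degree is thus at most two, and it follows that $\bar L\ell=\eta\cdot\beta$ is affine. \ep

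\begin{Remark}
In case (A), the proof of Theorem \ref{thm:main} uses closure only through \eqref{G2}. It therefore applies to any Hamiltonian $H$ whose Hessian at $p=0$ satisfies Assumption \ref{as:drift}(ii), with or without entropy. It also covers uncontrolled common noise and time-dependent statistics, which do not change the part of the reduced equation that is quadratic in $\theta$. The power-type examples of Lasry, Lions and Seeger (2022) lie outside the theorem: their Hamiltonian $|p|^q$, $q>2$, has zero Hessian at $p=0$, and their moment is not smooth.
\end{Remark}

\section{Sharp Bounds under Volatility Control}\label{sec:vol}

We now drop Assumption \ref{as:drift} and allow arbitrary dependence of $b$, $\sigma$ and $r$ on the action. Let $m$ be an analytic closed statistic satisfying Assumption \ref{as:m}. Fix $\mu\in\Pf$ and write $E=E_\mu$ and $V=V_\mu$. An uncontrolled Brownian motion has closed moments of every order, so we must exclude statistics on which the control has no effect.

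\begin{Assumption}\label{as:nd}
If $v\in E$ and, for every $x$, the function $a\mapsto L^{\mu,a}v(x)$ is constant almost everywhere, then $v$ is constant.
\end{Assumption}

Equivalently, the Gibbs policy $\pi^\theta$ at $\mu$ determines $\psi_\theta(\mu,\cdot)$ up to a constant.

\subsection{Cumulants of the Gibbs Policy}

Fix $\theta_0\in\Theta$ and put $u=\psi_{\theta_0}(\mu,\cdot)$. For each $x$, sample $a$ from $\pi^{\theta_0}(\cdot|x,\mu)$ and consider the random variables $Z_x(v)=L^{\mu,a}v(x)$, $v\in E$. For $v$ in a neighbourhood of $0$ that is independent of $x$,
\[
\gamma\log\mathbb E\,e^{Z_x(v)}=\Hc(x,\mu,j_x(u+\gamma v))-\Hc(x,\mu,j_xu).
\]
By Lemma \ref{lem:test}, this function of $x$ belongs to $V$. Differentiating in $v$, we find that the joint cumulants $K_n(v_1,\dots,v_n)(x)$ of $Z_x(v_1),\dots,Z_x(v_n)$ satisfy
\begin{equation}\label{cum}
K_n(v_1,\dots,v_n)\in V\qquad\text{for all }v_1,\dots,v_n\in E .
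\end{equation}
Assumption \ref{as:nd} says that the variance $K_2(v,v)$ vanishes identically only for constant $v$.

If $A$ does not depend on $a$, put $\omega=1$ and $j^1_xv=\nabla v(x)$. Otherwise put $\omega=2$ and $j^2_xv=j_xv$. In both cases $Z_x(v)-\mathbb EZ_x(v)$ is a linear function of $j^\omega_xv$. Let $D$ be the set of points where $j^\omega_x$ has maximal rank on $E$. It is open and dense by analyticity. Finally, put
\[
E^q(x)=\{v\in E:\ v(y)=O(|y-x|^q)\text{ as }y\to x\}.
\]

\begin{Lemma}\label{lem:order}
Let $\bar x\in D$ and $n\ge2$. For $x$ near $\bar x$,
\begin{equation}\label{order}
|K_n(v_1,\dots,v_n)(x)|\le C_n\prod_{i=1}^n|j^\omega_xv_i| .
\end{equation}
If $\omega=2$, $q\ge3$, and $v\in E^q(\bar x)$ has the Taylor term $P$ of degree $q$, then
\begin{equation}\label{lead}
\lim_{\varepsilon\to0}\varepsilon^{4-2q}K_2(v,v)(\bar x+\varepsilon z)={\rm Var}\big(\tfrac12A(\bar x,\mu,a):\nabla^2P(z)\big),\qquad z\in\R^d .
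\end{equation}
\end{Lemma}
\textbf{Proof.} Choose $e_1,\dots,e_l\in E$ such that the $j^\omega_xe_i$ form a basis of $j^\omega_xE$ for $x$ near $\bar x$. Then $j^\omega_xv=\sum_ic_i(x,v)j^\omega_xe_i$ with $|c_i(x,v)|\le C|j^\omega_xv|$, and the same linear relation holds among the centered variables $Z_x$. Expand $K_n$ multilinearly. The cumulants of the $e_i$ are continuous in $x$ by \eqref{cum}, which gives \eqref{order}. The same expansion gives \eqref{lead}, because $\varepsilon^{2-q}j_{\bar x+\varepsilon z}v\to(0,\nabla^2P(z))$. \ep

We use the theorem of Marcinkiewicz (1939) in the following form: a random variable whose moment generating function is finite near zero, and which has only finitely many nonzero cumulants, is Gaussian. Constants count as Gaussian.

\begin{Lemma}\label{lem:gauss}
Let $\Gc$ be the span of the spaces $E^{\omega+1}(x)$, $x\in D$. Then $Z_y(v)$ is Gaussian for all $v\in\Gc$ and $y\in\R^d$.
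\end{Lemma}
\textbf{Proof.} Write $v=v_1+\dots+v_l$ with $v_i\in E^{\omega+1}(x_i)$ and $x_i\in D$. Since $V$ is a finite-dimensional space of analytic functions, there is $q$ such that no nonzero element of $V$ vanishes to order $q$ at any $x_i$. Let $n>lq$. Each term in the multilinear expansion of $K_n(v,\dots,v)$ contains some $v_i$ at least $q$ times. By \eqref{order} that term is $O(|x-x_i|^q)$, and by \eqref{cum} it is zero. The theorem of Marcinkiewicz applies. \ep

\subsection{The Maximal Number of Closed Statistics}

\begin{Theorem}[Sharp bounds]\label{thm:bounds}
Let $m$ be an analytic closed statistic, and let Assumptions \ref{as:m} and \ref{as:nd} hold.
\begin{itemize}
\item[(i)] Suppose that $b$ and $\sigma$ are bounded in $a$ for each $x$. Then $\rho(\mu)\le d$ if the volatility is uncontrolled, and $\rho(\mu)\le d(d+3)/2$ in general.
\item[(ii)] Suppose that $m$ is a vector of moments. Then $\rho(\mu)\le d(d+3)/2$ if the volatility is uncontrolled, and in general
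\[
\rho(\mu)\le\frac{d(d+1)(d+5)}6 .
\]
\end{itemize}
All four bounds are attained in every dimension.
\end{Theorem}
\textbf{Proof.} (i) Let $\bar x\in D$ and $v\in E^{\omega+1}(\bar x)$. Each $Z_y(v)$ is bounded and Gaussian, hence constant. Assumption \ref{as:nd} gives $v=0$. Elements of $E$ are thus determined by their Taylor polynomials of degree $\omega$ at $\bar x$, which gives both bounds.

(ii) Now $V=E$, so cumulants can be iterated.

\emph{Step 1: $E^{2\omega+1}(\bar x)=0$ for $\bar x\in D$.} Let $q$ be the largest integer with $E^q(\bar x)\ne0$, and take $v\ne0$ in this space. If $q>2\omega$, then \eqref{order} gives $K_2(v,v)\in E^{2q-2\omega}(\bar x)=0$, contrary to Assumption \ref{as:nd}. This settles the case $\omega=1$.

From now on $\omega=2$. Choose $\bar x\in D$ at which $j_x$ also has maximal rank on $\Gc$, and write $E^q=E^q(\bar x)$. Let $A=A(\bar x,\mu,a)$, a random positive semidefinite matrix, and put
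\[
S=\{M:\ (0,M)\in j_{\bar x}\Gc\}.
\]
By Lemma \ref{lem:gauss}, $A:M$ is Gaussian for each $M\in S$. If $v\in E^q$, $q\ge3$, has the Taylor term $P$ of degree $q$, then
\begin{equation}\label{symbol}
\nabla^2P(z)\in S\qquad\text{for all }z\in\R^d .
\end{equation}
Indeed, $v\in\Gc$, the spaces $j_x\Gc$ vary continuously near $\bar x$, and $\varepsilon^{2-q}j_{\bar x+\varepsilon z}v\to(0,\nabla^2P(z))$.

\emph{Step 2: $E^4=0$.} Suppose that $0\ne v\in E^4$. Then $w=K_2(v,v)$ is a nonzero, nonnegative element of $E^4$. Since $E^5=0$, its quartic Taylor term $Q$ is nonzero, and $Q\ge0$. Let $F$ be the orthogonal complement of $\{e:\partial_eQ\equiv0\}$. Let $S_Q\subset S$ be the span of the matrices $\nabla^2Q(z)$, all of which vanish on $F^\perp$.

We claim that some $M\in S_Q$ is positive definite on $F$. Otherwise, separation of convex sets gives a nonzero positive semidefinite matrix $B$ with range in $F$ and $B:\nabla^2Q\equiv0$. On each translate of the range of $B$, the polynomial $Q$ is then nonnegative, and harmonic after a linear change of variables. By Liouville's theorem it is constant there. So the range of $B$ lies in $F^\perp$, which is impossible.

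For this $M$, the Gaussian variable $A:M$ is nonnegative, hence constant. For each $z$ there is $C$ with $-CM\le\nabla^2Q(z)\le CM$. The Gaussian variable $A:\nabla^2Q(z)$ is therefore bounded, hence also constant. By \eqref{order} and \eqref{lead}, $K_2(w,w)\in E^5=0$. This contradicts Assumption \ref{as:nd}.

\emph{Step 3: the dimension of $E^3$.} Suppose first that $S$ contains all symmetric matrices. Then $A:M$ is constant for each $M\ge0$, so $A$ is constant. For $v\in E^3$, the function $K_2(v,v)\in E^2$ has no quadratic term by \eqref{lead}. Being nonnegative, it then has no cubic term either. It lies in $E^4=0$, so $v=0$. In this case $E^3=0$.

Otherwise, take a nonzero symmetric matrix $B$ orthogonal to $S$. By Step 2 and \eqref{symbol}, $E^3$ embeds in the kernel of the map $P\mapsto B:\nabla^2P$ from cubic forms to linear forms. This map is onto. Indeed, it sends $(\eta\cdot z)^3$ to $6(\eta\cdot B\eta)\,\eta\cdot z$, and the vectors $\eta$ with $\eta\cdot B\eta\ne0$ span $\R^d$.

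In both cases $\dim E^3\le\binom{d+2}3-d$. Therefore
\[
\rho(\mu)\le\frac{d(d+3)}2+\binom{d+2}3-d=\frac{d(d+1)(d+5)}6 .
\]
The models attaining the four bounds are given in Section \ref{sec:extremal}. \ep

\section{Examples}\label{sec:ex}

\subsection{Mean-Variance Portfolio Optimization}

The first example of Wei and Yu (2025) has $dX_t=a_t(b\,dt+\sigma\,dW_t)$ with constants $b,\sigma\ne0$, and $r=0$. For $M<0$,
\[
\Hc(p,M)=-\frac{b^2p^2}{2\sigma^2M}+\frac\gamma2\log\frac{2\pi\gamma}{-\sigma^2M}.
\]
The moments of $\varphi(x)=(x,x^2)$ are closed on $\Theta=\{\theta_2<0\}$, and Assumption \ref{as:nd} holds for every statistic. For $d=1$ the bound in Theorem \ref{thm:bounds}(ii) equals two. So no finite list of analytic moments that contains the first three is closed, in this or any other scalar model satisfying Assumptions \ref{as:m} and \ref{as:nd}.

Higher moments do evolve autonomously under the Gaussian test policies with affine mean used by Wei and Yu (2025). There is no conflict, because those policies are not greedy for a value function that depends on higher moments.

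\subsection{Models Attaining the Bounds}\label{sec:extremal}

For uncontrolled volatility, take $b=a$, $\sigma=I$ and $r=-|a|^2/2$. If $\Ac$ is the unit ball, the mean is closed and has rank $d$. If $\Ac=\R^d$, the moments of order at most two are closed and have rank $d(d+3)/2$. The latter model also attains the bound in Theorem \ref{thm:main}(i).

For controlled volatility, let $a=(\alpha,N)$, where $\alpha\in\R^d$ and $N$ is a symmetric matrix. Matrices carry the Frobenius norm, and $|a|^2=|\alpha|^2+|N|^2$. First let $\Ac$ be the unit ball, and take $b=\alpha$, $r=0$ and
\[
A=N-\alpha x^\top-x\alpha^\top+3(1+|x|^2)I>0 .
\]
For a polynomial $v$ of degree at most two,
\[
L^{\mu,a}v=\alpha\cdot\nabla v(0)+\tfrac12N:\nabla^2v+\tfrac32(1+|x|^2)\Delta v .
\]
The part that depends on $a$ does not depend on $x$, so $\Hc(x,j_xv)$ has degree at most two in $x$. The moments of order at most two are thus closed and satisfy Assumption \ref{as:nd}. This attains the second bound in Theorem \ref{thm:bounds}(i).

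Next let $a$ range over the whole space, and take
\[
b=\alpha,\qquad r=-\tfrac12|a|^2,\qquad A=N-\tfrac12(\alpha x^\top+x\alpha^\top)+(1+|x|^2+|a|^2)I .
\]
Since $|N|+|\alpha||x|\le\frac12(1+|x|^2+|a|^2)$, we have $A\ge\frac12I$. Let $E$ be the span of the polynomials of degree at most two and the harmonic cubic forms. For $v\in E$, the Laplacian $\Delta v$ is constant. The function $\ell_v(x)=\nabla v(x)-\frac12\nabla^2v(x)x$ is affine, because it vanishes on cubic forms by Euler's identity. We have
\[
L^{\mu,a}v+r=\alpha\cdot\ell_v+\tfrac12N:\nabla^2v-\tfrac12(1-\Delta v)|a|^2+\tfrac12(1+|x|^2)\Delta v .
\]
For $\Delta v<1$, Gaussian integration gives
\[
\Hc(x,j_xv)=\frac{|\ell_v(x)|^2+\frac14|\nabla^2v(x)|^2}{2(1-\Delta v)}+\tfrac12(1+|x|^2)\Delta v+\frac{\gamma d(d+3)}4\log\frac{2\pi\gamma}{1-\Delta v}.
\]
This has degree at most two in $x$, so the moments associated with $E$ are closed. If $L^{\mu,a}v$ is independent of $a$, then $\ell_v=0$ and $\nabla^2v=0$, so Assumption \ref{as:nd} holds. The rank is $d(d+1)(d+5)/6$. In particular, some third moments can close as soon as $d\ge2$.

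\subsection{A Closed Statistic beyond Moments}

Let $d=2$, $c(x_1)=1/\cosh x_1$ and $\Ac=\R^2$. Take $b=(a_1,c(x_1)a_2)$, $\sigma=(0,1)^\top$ and $r=-|a|^2/2$, so that $g={\rm diag}(1,c^2)$. For $|\lambda|<1$ define
\[
f_\lambda(x)=x_1+\lambda x_2+\int_{-\infty}^{x_1}\Big(\sqrt{1-\lambda^2c(s)^2}-1\Big)ds,
\qquad m(\mu)=\max_{|\lambda|<1}\Big\{\int f_\lambda\,d\mu+\log(1-\lambda^2)\Big\}.
\]
The expression in braces has a negative second derivative in $\lambda$ and tends to $-\infty$ at $\pm1$. Its maximizer $\lambda(\mu)$ is therefore unique and analytic, and $m$ is an analytic statistic with $\psi(\mu,\cdot)=f_{\lambda(\mu)}$. Since $\nabla f_\lambda\cdot g\nabla f_\lambda=1$ and $\partial_{22}f_\lambda=0$, identity \eqref{closed} holds with $G=\theta^2/2+\gamma\log(2\pi\gamma)$.

As $x_2$ varies, $\lambda(\delta_x)$ takes every value in $(-1,1)$, and the functions $f_\lambda$ span a space of infinite dimension. Hence $m$ is closed, but it is not a differentiable function of finitely many moments. Assumption \ref{as:drift} holds here in case (A). So Theorem \ref{thm:main} cannot be reduced to a statement about moments, and the constancy of $g$ cannot be dropped from part (ii).

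\section{Conclusion}\label{sec:con}

We have determined how far the exact finite-dimensional parameterizations used in mean-field q-learning can be extended. Under the assumptions of Section \ref{sec:drift}, nonlinear features bring nothing beyond the mean and the covariance for additive control, no reduction exists on the torus, and the maximal number of closed statistics singles out the LQ framework. Volatility control raises the maximal number of closed moments from $d(d+3)/2$ to $d(d+1)(d+5)/6$. Beyond these limits, a simulator that is exact for an open family of objectives must carry infinitely many statistics.

Three questions remain. We do not know whether the bounds in Theorem \ref{thm:bounds}(ii) hold for all nonlinear statistics; the cases not covered include unbounded volatility control and a gain that depends on the distribution. We also do not know whether, in case (B), every closed statistic is a function of finitely many moments. Finally, our results concern exact closure, and a quantitative version would bound from below the error of any simulator built on a given number of statistics.

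\end{document}
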